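# Necessity of regularity for linear programming problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

For linear programs in Banach spaces, regularity of the constraints is known to be sufficient and "almost" necessary for the boundedness of the optimal sets. We ask for which spaces and cones the word "almost" can be dropped. We show that it can be dropped for all cones only in finite dimension. The reason is that every infinite-dimensional real Banach space, with or without a separable quotient, contains a closed convex cone with a quasi-interior point and no interior point. We then characterize, one cone at a time, the cones for which boundedness does force regularity. The positive cone of a Banach lattice is such a constraint cone exactly when no positive operator maps the lattice onto $c_0$ or onto an infinite-dimensional reflexive lattice. Finally, we show that in separable Hilbert spaces a uniquely solvable program can be arbitrarily far from all stable ones.

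## Introduction

Robinson [12] proved that a finite linear program and its dual are regular exactly when their optimal sets are nonempty and bounded, and that this is equivalent to stability. Nguyen Dinh Hoa [10] extended the equivalence of regularity and stability to reflexive spaces. From boundedness he obtained, following Zowe and Kurcyusz [14], only that a certain cone is dense, whereas regularity requires it to be the whole space. For this reason he called regularity "almost" necessary. We determine where this gap really occurs.

The gap closes if the constraint space is finite-dimensional or the constraint cone has interior points [4]. More generally, it closes under the normal compactness conditions of variational analysis [6, 7]. In the other direction, examples in $\ell_2$ are familiar. They rest on closed convex sets with empty interior and a non-support point. Such sets were considered by Borwein, Fitzpatrick and Vanderwerff [5], and the question of their existence in a general space belongs to that line of work. The constructions known to us need an infinite-dimensional separable quotient. According to the recent preprint [11], the existence of such a quotient for every infinite-dimensional Banach space is independent of ZFC, relative to the consistency of a measurable cardinal.

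In Section 1 we prove, in ZFC, that the gap nevertheless occurs in every infinite-dimensional space (Theorem 1.4 and Corollary 1.5). We also give a necessary and sufficient condition on the constraint cone for the gap to close. In Section 2 we make this condition explicit for several classes of cones, including the positive cones of all Banach lattices, and show that it is strictly weaker than sequential normal compactness. The cone of the variables is treated there too. In Section 3 we ask, in Hilbert spaces, whether a program with bounded optimal sets is at least close to a stable one.

## 1. Regularity and boundedness in an arbitrary Banach space

All spaces are real and all cones are convex. Let $X,Y$ be Banach spaces with closed unit balls $B_X,B_Y$, and let $C\subset X$, $K\subset Y$ be closed cones. Put
$$K^\circ=\{u\in Y^*:\langle u,y\rangle\le0\ \ \forall y\in K\},$$
and define $C^\circ$ likewise. For $A\in\mathscr L(X,Y)$, $b\in Y$ and $c\in X^*$ consider the program

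$$(\mathscr P)\qquad \text{minimize }\langle c,x\rangle\quad\text{subject to } b-Ax\in K,\ x\in C,$$

and its dual

$$(\mathscr D)\qquad \text{maximize }\langle u,b\rangle\quad\text{subject to } A^*u-c\in C^\circ,\ u\in K^\circ .$$

Their optimal sets are denoted by $P$ and $D$. Feasible points satisfy $\langle c,x\rangle\ge\langle u,b\rangle$. The regularity conditions of [10] are

$$(R_p)\quad AC+K-R^+b=Y,\qquad\qquad (R_d)\quad -A^*K^\circ+C^\circ+R^+c=X^*,$$

where $R^+=[0,\infty)$. We start with two known facts.

PROPOSITION 1.1.

*(a) If $D$ is nonempty and bounded, then $AC+K-R^+b$ is dense in $Y$.*

*(b) If $x_n\in C$, $\inf\|x_n\|>0$, $Ax_n\to0$ and $\langle c,x_n\rangle\to0$, then $(R_d)$ fails. If $u_n\in K^\circ$, $\inf\|u_n\|>0$, $A^*u_n\to0$ and $\langle u_n,b\rangle\to0$, then $(R_p)$ fails.*

Proof. (a) A functional $u$ in the polar of this cone satisfies $D+R^+u\subset D$, so $u=0$.

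(b) Put $\varepsilon_n=\|Ax_n\|+|\langle c,x_n\rangle|+1/n$. Under $(R_d)$ every element of $X^*$ is bounded above on the sequence $x_n/\varepsilon_n$. This contradicts the uniform boundedness principle. The second assertion is proved in the same way. ■

DEFINITION. The cone $K$ is *exact* if, for all $X,C,A,b,c$, condition $(R_p)$ holds whenever $D$ is nonempty and bounded.

A point $b$ of a closed cone $G\subset Y$ is *quasi-interior* if $G-R^+b$ is dense, that is, if $\langle u,b\rangle<0$ for all nonzero $u\in G^\circ$. We call $G$ *hollow* if it has a quasi-interior point and no interior point.

A sequence of unit functionals $u_n\in Y^*$ is *vanishing* if $\bigcap_nH_n=\{0\}$, where $H_n$ is the weak* closed cone generated by $\{u_k:k\ge n\}$.

We shall use three simple observations.

- If $G$ has interior points, every quasi-interior point is interior, by separation. By Baire's theorem, $b\in G$ is interior exactly when $G-R^+b=Y$.
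- The preimage of a hollow cone under a surjective operator is hollow, because such an operator is open.
- For a vanishing sequence, weak* compactness gives
$$v_n\in H_n,\quad \sup\|v_n\|<\infty\quad\Longrightarrow\quad v_n\to0\ \text{ weak}^*.\tag{1.1}$$

The next lemma is a one-sided version of an argument of Saxon and Wilansky [13].

LEMMA 1.2. *Let $Q\supset K$ be a closed convex set such that $R^+Q$ is dense and $0\notin\operatorname{int}Q$. Then $K^\circ$ contains a vanishing sequence, and $K$ is contained in a hollow cone.*

Proof. Separating $Q$ from points close to $0$, we obtain unit functionals whose supremum on $Q$ is arbitrarily small. They lie in $K^\circ$. We choose inductively unit functionals $u_j\in K^\circ$ and vectors $w_j\in R^+Q$ such that
$$\langle u_j,y\rangle\le 4^{-j}/20\quad\text{for } y\in jQ\cup\{w_1,\dots,w_{j-1}\},$$
$$\|w_j\|\le1,\qquad\langle u_j,w_j\rangle\le-\tfrac12 .$$
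The first choice is possible because the set in question lies in one multiple of $Q$. The second is possible by density.

Put $b_n=\sum_{k\ge n}4^{-k}w_k$. For $y\in nQ$ and $j\ge n$ we have
$$\langle u_j,y+b_n\rangle\le4^{-j}\left(\tfrac1{20}+\tfrac1{60}-\tfrac12+\tfrac13\right)<0.\tag{1.2}$$
Let $u\in\bigcap H_n$ and $y\in R^+Q$. By (1.2), $\langle u,y+b_n\rangle\le0$ for all large $n$. Since $b_n\to0$, we get $\langle u,y\rangle\le0$, and density gives $u=0$. Thus $(u_j)$ is vanishing.

The closed cone $G=\{y:\langle u_j,y\rangle\le0\ \forall j\}$ contains $K$. By (1.2) it contains $Q+b_1$, so $b_1$ is quasi-interior. If $y+rB_Y\subset G$ with $r>0$, then $\langle u_j,y\rangle\le-r$ for all $j$, contrary to (1.1). Hence $G$ is hollow. ■

THEOREM 1.3. *For a closed cone $K$ in a Banach space $Y$ the following are equivalent:*

*(a) $K$ is not exact;*

*(b) $K^\circ$ contains a vanishing sequence;*

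*(c) $K$ is contained in a hollow cone;*

*(d) $(R_p)$ fails for some program with constraint cone $K$ in which $X=Y$, $A=I$, $P$ is nonempty and bounded, $D=\{0\}$, and there is no duality gap.*

Proof. (a)⇒(b). Take a program with $D$ nonempty and bounded that violates $(R_p)$. Let $Q$ be the closure of
$$Q_0=A(C\cap B_X)+K-[0,1]b.$$
By Proposition 1.1, $R^+Q$ is dense. Suppose that $Q\supset rB_Y$ with $r>0$. By successive approximation, every $y\in rB_Y$ equals $\sum_{i\ge0}2^{-i}q_i$ with $q_i\in Q_0$ and $\|q_i\|\le2r$. Write $q_i=Ax_i+k_i-t_ib$ as in the definition of $Q_0$. The sequences $x_i,k_i,t_i$ are bounded, so summation gives $y\in AC+K-R^+b$. This yields $(R_p)$, a contradiction. Hence Lemma 1.2 applies.

(b)⇒(c). Put $Q=\{y:\langle u_n,y\rangle\le1/n\ \forall n\}$. This set contains $K$ and is not a neighbourhood of $0$. Moreover, $R^+Q$ contains the increasing cones
$$K_n=\{y:\langle u_k,y\rangle\le0\ \ \forall k\ge n\}.$$
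Since $K_n^\circ=H_n$, their union is dense. Lemma 1.2 applies again.

(c)⇒(d). Let $G\supset K$ be hollow, with a quasi-interior point $b$. Fix a unit functional $v\in G^\circ$ and write $\langle v,b\rangle=-2r<0$. Take
$$C=R^+\bigl(G\cap(b+rB_Y)\bigr),\qquad A=I,\qquad c=0 .$$
The set generating $C$ is closed, bounded and convex, and $v\le-r$ on it. So $C$ is closed, and $\|x\|\le-M\langle v,x\rangle$ on $C$ for some $M>0$. Every feasible $x$ satisfies $-\langle v,x\rangle\le2r$. Thus $P$ is bounded, and it contains $b$.

If $u\in C^\circ$ and $\langle u,b\rangle=0$, then $u$ has a local, hence global, maximum on $G$ at $b$. This forces $u=0$. Therefore $D=\{0\}$ and both optimal values are $0$. Finally, $C+K-R^+b\subset G-R^+b\ne Y$.

(d)⇒(a) is immediate. ■

For the main theorem we need two published results. By Rosenthal's theorem, every bounded sequence in a Banach space without a copy of $\ell_1$ has a weakly Cauchy subsequence (see [1]). By a result going back to Hagler and Johnson [8] (see also [3]), if $Y^*$ contains a copy of $\ell_1$, then $Y$ has an infinite-dimensional separable quotient. Dividing cases according to the presence of $\ell_1$ is familiar from proofs of the Josefson–Nissenzweig theorem.

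THEOREM 1.4. *Every infinite-dimensional Banach space $Y$ contains a hollow cone.*

Proof. Suppose first that $Y$ has an infinite-dimensional separable quotient $Z$. Let $Q\subset Z$ be the closed absolutely convex hull of a null sequence with dense span. It is compact, so it has no interior point. Lemma 1.2, with $K=\{0\}$, gives a hollow cone in $Z$, and we take its preimage.

Suppose now that $Y$ has no such quotient. Then $Y^*$ does not contain $\ell_1$. Also $Y$ is not reflexive. Indeed, in a reflexive space a closed separable infinite-dimensional subspace $W\subset Y^*$ is the dual of $Y/W_\perp$, and this quotient is therefore separable.

By the Eberlein–Šmulian theorem and Rosenthal's theorem, $Y^*$ contains a weakly Cauchy sequence $(v_n)$ that does not converge weakly. It converges weak* to some $v\in Y^*$. There is a unit functional $\Phi\in Y^{**}$ with $\lim\langle\Phi,v_n-v\rangle>0$. Discarding finitely many terms and normalizing $v_n-v$, we obtain
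$$\|u_n\|=1,\qquad u_n\to0\ \text{ weak}^*,\qquad\langle\Phi,u_n\rangle\ge\delta>0 .$$

The operator $S:\ell_1\to Y^*$, $Sa=\sum a_ku_k$, is the adjoint of the operator $y\mapsto(\langle u_k,y\rangle)_k$ from $Y$ into $c_0$. So it is weak* continuous. Applying $\Phi$ gives
$$\|Sa\|\ge\delta\|a\|_1\qquad\text{for } a\ge0.\tag{1.3}$$
Let $L_n=\{a\in\ell_1:a\ge0,\ a_k=0\text{ for }k<n\}$. By (1.3), for every $r>0$,
$$SL_n\cap rB_{Y^*}=S\bigl(L_n\cap\delta^{-1}rB_{\ell_1}\bigr)\cap rB_{Y^*},$$
and this set is weak* compact. By the Krein–Šmulian theorem $SL_n$ is weak* closed. Hence $H_n=SL_n$.

If $u\in\bigcap H_n$ and $y\in Y$, then (1.3) gives
$$|\langle u,y\rangle|\le\delta^{-1}\|u\|\sup_{k\ge n}|\langle u_k,y\rangle|\longrightarrow0 .$$
Thus $(u_n)$ is vanishing. Theorem 1.3, with $K=\{0\}$, completes the proof. ■

COROLLARY 1.5. *For any Banach spaces $X,Y$ there are closed cones and a program with $P=\{0\}$, $D=\{0\}$ and no duality gap, such that $(R_p)$ fails if $\dim Y=\infty$ and $(R_d)$ fails if $\dim X=\infty$.*

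Proof. Take $A=0$. If $\dim Y=\infty$, let $K$ be hollow and $b$ quasi-interior. Otherwise let $K=Y$, $b=0$.

If $\dim X=\infty$, take a normalized basic sequence $(x_n)$ and uniformly bounded extensions $x_n^*\in X^*$ of its coefficient functionals. Let $C$ be the closed cone generated by the $x_n$, and let $c=\sum2^{-n}x_n^*$. Otherwise let $C=\{0\}$, $c=0$.

In all cases $P=\{0\}$, $D=\{0\}$, and both values are $0$. For hollow $K$ we have $K-R^+b\ne Y$. The assertion about $(R_d)$ follows from Proposition 1.1(b). ■

REMARK. Intersect a hollow cone with a ball about a quasi-interior point. This shows that every infinite-dimensional Banach space contains a bounded closed convex set with a boundary point at which no nonzero continuous linear functional attains its maximum. So Minkowski's support theorem characterizes finite dimension among all Banach spaces.

REMARK. Inequalities are essential here. Consider equations in free variables, that is, $C=X$ and $K=\{0\}$. A feasible program with nonempty bounded $D$ that violates $(R_p)$ has an operator with proper dense range. Conversely, such an operator gives a program of this kind with $b=0$, $c=0$. By [13], an operator from some Banach space onto a proper dense subspace of $Y$ exists exactly when $Y$ has an infinite-dimensional separable quotient. In view of [11], the assertion that the gap occurs for equations in every infinite-dimensional $Y$ is therefore independent of ZFC, under the consistency assumption made there. None of our proofs uses [11].

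## 2. Regularity and the ordering cones

We compare exactness with two known conditions:

(F) $K+F=Y$ for some finite-dimensional subspace $F$;

(S) $K^\circ$ contains no weak* null sequence of unit functionals.

For closed cones, (F) is the compactly epi-Lipschitzian property [6], and (S) is sequential normal compactness at $0$. They are compared in [7]. The first assertion of the next theorem is known in substance. Theorem 1.4 allows us to prove the converse beyond separable and reflexive spaces.

THEOREM 2.1. *Condition (F) implies (S), and (S) implies exactness. The three properties are equivalent if $K$ has a quasi-interior point relative to its closed linear span. They are also equivalent for every closed cone in a separable or reflexive space.*

Proof. Under (F), the set $K+(F\cap B_Y)$ is closed, convex and absorbing, so it contains a ball $rB_Y$. Hence $r\|u\|\le\|u|_F\|$ on $K^\circ$, which gives (S). By (1.1) and Theorem 1.3, (S) implies exactness.

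Let $K$ be exact, and let $b$ be quasi-interior relative to the closed span $Y_0$ of $K$. If $Y/Y_0$ were infinite-dimensional, it would contain a hollow cone, whose preimage contains $K$. So $Y=Y_0\oplus F$ with $\dim F<\infty$. The closed cone $K+F$ has the quasi-interior point $b$ and cannot be hollow. Hence $K+F-R^+b=Y$, which gives (F).

If $Y$ is separable, we can take $b=\sum2^{-n}k_n$, where $(k_n)$ is dense in $K\cap B_Y$.

Let $Y$ be reflexive, and suppose that (F) fails. No set $K+\operatorname{conv}\{\pm y_1,\dots,\pm y_m\}$ is then a neighbourhood of $0$. These sets are closed, so separation shows that $0$ is in the weak closure of the unit sphere of $K^\circ$. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set. So this sphere contains a weakly null sequence. Let $W$ be its closed span, and let $\pi:Y\to Y/W_\perp$ be the quotient map. The quotient is separable, and the cone $\operatorname{cl}\pi K$ violates (S). By the separable case it lies in a hollow cone. Taking the preimage, we see that $K$ is not exact. ■

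For lattice orders no restriction on the space is needed.

THEOREM 2.2. *The positive cone $Y_+$ of a Banach lattice $Y$ is exact if and only if no positive operator maps $Y$ onto $c_0$ or onto an infinite-dimensional reflexive Banach lattice.*

Proof. Let $T:Y\to Z$ be such an operator. The cone $Z_+$ violates (S). For $c_0$ we use the coordinate functionals. For reflexive $Z$ we use a normalized disjoint positive sequence in $Z^*$, which is basic and hence weakly null. By Theorems 2.1 and 1.3, $Z_+$ lies in a hollow cone $G$. Then $Y_+\subset T^{-1}G$, so $Y_+$ is not exact.

For the converse we use the following standard facts.

(L1) If the norm of $Y^*$ is not order continuous, then $Y$ contains a lattice copy of $\ell_1$ that is the range of a positive projection [9, Theorem 2.4.14 and Proposition 2.3.11].

(L2) If the norm of $Y^*$ is order continuous, then norm bounded increasing sequences in $Y^*$ converge [9, Theorem 2.4.14]. Moreover, for $v\in Y^*_+$ and $\varepsilon>0$ there is $y_0\ge0$ with $\langle v,(|y|-y_0)^+\rangle\le\varepsilon$ for all $y\in B_Y$ [2, Theorem 4.19].

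In case (L1), send the unit vectors of $\ell_1$ to a dense sequence in the positive part of $B_{c_0}$. The resulting positive operator is onto, because the closure of the image of its unit ball contains $\frac12B_{c_0}$. Composing it with the projection settles this case.

Assume now that (L2) applies and that $Y_+$ is not exact. After a change of sign, Theorem 1.3 gives a vanishing sequence $u_n\ge0$. With $v,\varepsilon,y_0$ as in (L2),
$$\|u_n\wedge v\|\le\varepsilon+\langle u_n,y_0\rangle .$$
Hence $\|u_n\wedge v\|\to0$ for every $v\ge0$. A subsequence of a vanishing sequence is vanishing, so we may assume that $\|u_m\wedge u_n\|\le2^{-m-n}$ for $m\ne n$. As in the Kadec–Pełczyński method, put
$$d_n=\Bigl(u_n-\sum_{m\ne n}u_m\wedge u_n\Bigr)^+ .$$
Since $d_n\le(u_n-u_m)^+$ for $m\ne n$, the $d_n$ are disjoint. Also $\|u_n-d_n\|\le2^{-n}$, so $\|d_n\|\ge\frac12$. Their closed span $W$ is a sublattice. By (L2), $(d_n)$ is a boundedly complete basis of $W$.

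If $W$ is reflexive, consider the positive operator $T:Y\to W^*$ given by $(Ty)(w)=\langle w,y\rangle$. Its adjoint is the inclusion of $W$ in $Y^*$, which is bounded below. So $T$ is onto.

If $W$ is not reflexive, the basis is not shrinking, by James's theorem (see [1]). Thus there are normalized successive blocks $z_n$ and a unit functional $\Phi\in W^*$ with $\langle\Phi,z_n\rangle\ge\delta>0$. Put $v_n=|z_n|$. By disjointness,
$$\Bigl\|\sum a_nv_n\Bigr\|=\Bigl\|\sum|a_n|z_n\Bigr\|\ge\delta\sum|a_n|.\tag{2.1}$$
Each $v_n$ is a combination of the $d_k$, $k\ge n$, with coefficients in $[0,2]$. So it is within $2^{2-n}$ of $H_n$, and (1.1) gives $v_n\to0$ weak*. Therefore $Ty=(\langle v_n,y\rangle)_n$ defines a positive operator into $c_0$. By (2.1) its adjoint is bounded below, so it is onto. ■

Neither implication in the first assertion of Theorem 2.1 can be reversed, even for Orlicz spaces with their natural order.

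PROPOSITION 2.3.

*(a) Let $Y$ be the Orlicz space on $[0,1]$ with unit ball $\{y:\int e^{|y|}\le2\}$. Then $Y_+$ satisfies (S), and so is exact, but violates (F).*

*(b) Put $\varrho(y)=\sum_k\exp(-1/|y_k|)$, and let $Y$ be the Orlicz sequence space with unit ball $\{y:\varrho(y)\le e^{-2}\}$. Then $Y_+$ is exact but violates (S).*

Proof. (a) Suppose that $u_n\ge0$ are unit functionals tending weak* to $0$. We may assume that $n\langle u_n,1\rangle\le\frac14$. Choose $0\le y_n\in B_Y$ with $\langle u_n,y_n\rangle\ge\frac12$, and put $z=\sup_n(y_n-n)^+$. Since $e^z\le1+\sum e^{y_n-n}$ is integrable, $z\in Y$. But $\langle u_n,z\rangle\ge\frac14$ for all $n$, a contradiction.

If (F) held, let $e$ be the sum of the moduli of a basis of $F$. Every element of $Y$ would be dominated by a multiple of $e$. This is impossible: $e$ is bounded on some set of positive measure, and $Y$ contains a positive function that is essentially unbounded on that set.

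(b) Here $\exp(-1/0)=0$, and $\exp(-1/t)$ is convex on $[0,\frac12]$. The space consists of the sequences with $\varrho(y/\lambda)<\infty$ for some $\lambda>0$. It is contained in $c_0$, so the coordinate functionals show that (S) fails.

On $B_Y$ we have $\|y\|_\infty\le\frac12$. For $\lambda\ge1$ and $y\neq0$,
$$\varrho(y/\lambda)\le\exp\bigl(-(\lambda-1)/\|y\|_\infty\bigr)\varrho(y).\tag{2.2}$$
By (2.2), the supremum of $N$ positive elements of $B_Y$ has norm at most $1+\log N$. This has two consequences. First, the sum of $N$ positive unit functionals has norm at least $N/(1+\log N)$. Second, let $e_k$ be the coordinate vectors, whose norm is $2$. A positive unit functional $u$ satisfies $\sum_{k\in J}\langle u,e_k\rangle\le2(1+\log|J|)$ for finite nonempty $J$. Hence $(\langle u,e_k\rangle)_k\in c_0$.

Suppose that $u_n\ge0$ is a vanishing sequence. After passing to a subsequence, there are disjoint finite intervals $J_n$ with $\langle u_n,e_k\rangle\le2^{-n}$ for $k\notin J_n$. Then $\sum_n\langle u_n,e_k\rangle\le3$ for every $k$. Normalizing a sufficiently long sum $u_n+\dots+u_{n+N}$, we obtain a unit functional $v_n\in H_n$ with
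$$\langle v_n,e_k\rangle\le e^{-n}\quad\text{for all }k.$$

Choose $0\le y_n\in B_Y$ with $\langle v_n,y_n\rangle\ge\frac12$. At most $e^{n-2}$ coordinates of $y_n$ exceed $1/n$. Replacing them by zero, we get $z_n$ with $\langle v_n,z_n\rangle\ge\frac14$. By (2.2), $\varrho(z_n/2)\le e^{-n}$. Thus $z=\sup_nz_n$ has $\varrho(z/2)<\infty$ and belongs to $Y$. But $\langle v_n,z\rangle\ge\frac14$ for all $n$, contrary to (1.1). By Theorem 1.3, $Y_+$ is exact. ■

The corresponding question for the cone $C$ has a simpler answer.

THEOREM 2.4. *For a closed cone $C$ in a Banach space $X$ the following are equivalent:*

*(a) for all $Y,K,A,b,c$, condition $(R_d)$ holds whenever $P$ is nonempty and bounded;*

*(b) the weak closure of $\{x\in C:\|x\|=1\}$ is weakly compact and does not contain $0$.*

*If (b) fails, then $(R_d)$ fails for some program that satisfies $(R_p)$, has a unique primal solution, has a nonempty bounded $D$, and has no duality gap.*

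Proof. Assume (b), and suppose that $(R_d)$ fails. The convex set
$$-A^*(K^\circ\cap B_{Y^*})+C^\circ+[0,1]c$$
is weak* closed and is not a norm neighbourhood of $0$. So there are unit vectors $x_n\in X$ at which all its elements are at most $1/n$. These vectors lie in $C$ and have a weak cluster point $x\ne0$. Then $x\in C$, $-Ax\in K$ and $\langle c,x\rangle\le0$. Hence $P+R^+x\subset P$, so $P$ is empty or unbounded.

Suppose that (b) fails. By the Kadec–Pełczyński criterion [1, Theorem 1.5.6], a subset of the unit sphere contains a basic sequence unless its weak closure is weakly compact and misses $0$. So $C$ contains a normalized basic sequence $(x_n)$. Let $X_0$ be its closed span, and let $x_n^*$ be as in Corollary 1.5. Define
$$Y=(X/X_0)\oplus\ell_2,\qquad Ax=\bigl(x+X_0,\ (2^{-n}\langle x_n^*,x\rangle)_n\bigr).$$
The operator $A$ is injective and $Ax_n\to0$. Put $b=Ax_1$, take a unit functional $\varphi$ with $\langle\varphi,b\rangle=\|b\|$, and set
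$$K=\{y:\|y\|\le2\langle\varphi,y\rangle\},\qquad c=-A^*\varphi .$$
Every feasible $x$ satisfies $\langle c,x-x_1\rangle\ge\frac12\|A(x-x_1)\|$, so $P=\{x_1\}$. The functional $-\varphi$ is dual feasible and gives the same value. Since $b\in\operatorname{int}K$, condition $(R_p)$ holds and $D$ is bounded. By Proposition 1.1(b), $(R_d)$ fails. ■

## 3. Boundedness and stability in Hilbert spaces

Call a program *stable* if every program with the same cones and with data sufficiently close in norm has primal and dual optimal solutions. In reflexive spaces stability is equivalent to $(R_p)$ and $(R_d)$ together, and it implies that $P$ and $D$ are nonempty and bounded [10, Theorems 1.2, 1.3 and 2.2].

One could hope that regularity is "almost" necessary in another sense, namely that every program with nonempty bounded optimal sets is a limit of stable ones. For the cones below, this happens only when all such programs are already stable.

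THEOREM 3.1. *Let $X,Y$ be infinite-dimensional separable Hilbert spaces. Assume that $C\cap(-C)=\{0\}$ and that $K-K$ is dense.*

*(a) If both $K$ and $C^\circ$ have interior points, then a program is stable if and only if $P$ and $D$ are nonempty and bounded.*

*(b) Otherwise, for every $r>0$ there is a program $(A,b,c)$ with $P=\{0\}$, $D=\{0\}$ and no duality gap, such that no program $(A',b',c')$ with $\|A'-A\|\le r$ is stable.*

Proof. (a) The cone $K$ satisfies (F), and $C$ satisfies condition (b) of Theorem 2.4. The assertion follows from Theorems 2.1 and 2.4 and the results just quoted.

(b) Both $K$ and $C^\circ$ have dense span. By separability there are quasi-interior points $b\in K$ and $-c\in C^\circ$. For every $A$ we then have $P=\{0\}$, $D=\{0\}$, and both values are $0$. It remains to choose $A$.

Suppose that $C^\circ$ has no interior point. It is then hollow, so by Theorem 1.3 and (1.1) the cone $C$ contains a weakly null sequence of unit vectors. A subsequence is equivalent to the unit vector basis $(e_n)$ of $\ell_2$. Thus there is an isomorphic embedding $S:\ell_2\to X$ that maps the positive cone into $C$.

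Let $(h_n)$ be an orthonormal basis of $Y$, and put $M=2r\|S\|$. Define $A$ to be zero on $(S\ell_2)^\perp$ and to satisfy
$$ASe_{2n-1}=Mh_n,\qquad ASe_{2n}=-Mh_n .$$
Every $y\in Y$ equals $ASk$ for some $k\ge0$ with $\|k\|=\|y\|/M$. Let $\|A'-A\|\le r$ and put $T=A'S$. The same $k$ satisfies $\|Tk-y\|\le\|y\|/2$. By iteration, every $y$ equals $Tk$ for some $k\ge0$ with $\|k\|\le2\|y\|/M$.

In particular, there is a bounded sequence $k_n\ge0$ with $Tk_n=-Te_n$. Along a subsequence, $k_n$ converges weakly to some $k\ge0$, and $Tk=0$. Since $0\le(k-k_n)^+\le k$, dominated convergence gives $\|(k-k_n)^+\|\to0$. Along this subsequence, the vectors
$$z_n=e_n+(k_n-k)^+=e_n+k_n-k+(k-k_n)^+$$
are positive and weakly null, with $\|z_n\|\ge1$ and $Tz_n=T(k-k_n)^+\to0$. Proposition 1.1(b), applied to $Sz_n$, shows that $(R_d)$ fails for $A'$ and every $c'$.

If instead $K$ has no interior point, we carry out the same construction with $K^\circ$ in place of $C$ and $A^*$ in place of $A$. Then $(R_p)$ fails for $A'$ and every $b'$. ■

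Consider, for instance, $X=Y=L_2[0,1]$ with the positive cones. Let $f_n$ be the normalized indicators of disjoint intervals, and let $(h_n)$ be an orthonormal basis. The program
$$\text{minimize }\int_0^1x\quad\text{subject to }\ 2\sum_n\langle x,f_{2n-1}-f_{2n}\rangle h_n\le1,\quad x\ge0,$$
and its dual have unique solutions and equal values. No change of the operator of norm at most $1$ makes this program stable, whatever right-hand side and cost are chosen.
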